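# GLOBAL ENCODINGS THAT SURVIVE GRAPH GROWTH: OPTIMAL EXTENSION CONSISTENCY AND A SMOOTHNESS BARRIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attaching an unrelated region to a graph can change the global structural encodings of its old nodes. Local encodings avoid this failure. We ask whether locality is the price of consistency, and show that the answer depends on smoothness. We construct *robust components*, a randomized partition of any weighted graph that respects disjoint unions and keeps every graph of connectivity at least $\gamma$ whole. A unit change in edge weight moves only $O(1/\gamma)$ nodes in expectation, whatever the size and degrees of the graph, and this rate is optimal. Connectivity may mean edge expansion or spectral gap, and for the latter the partition is computable in polynomial time. Consequently, every encoder has an extension-consistent version that equals it on all such graphs. For encoders stable under node insertion, including global attention, total old-node drift is at most a constant times the attaching weight divided by $\gamma$. In contrast, a consistent encoder with $p\ge2$ uniformly bounded derivatives is determined by the $r$-hop neighborhood up to error $O((\log r)^{1-p})$. This rate is also optimal.

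## 1 INTRODUCTION

Laplacian eigenvectors, graph-wide normalization and global attention give a node information that message passing cannot reach. They also expose it to changes anywhere in the input. Anonymous (2026) showed that recomputing structural encodings after irrelevant growth can flip the predictions of a frozen model. That paper asks for two properties. *Disjoint Extension Consistency* (DEC) says that adding a disconnected graph has no effect on old nodes. *Weak-Bridge Extension Stability* (WBES) says that the effect of a graph attached by one edge vanishes with the weight of that edge. The $k$ lowest positive Laplacian modes violate both.

Each remedy considered there gives something up. Heat kernels and finite-step random walks satisfy both properties, but they see essentially a bounded neighborhood. Encoding connected components separately retains global information, but one bridge defeats it. Encoding the old and new regions separately requires knowing the history of the graph. This leaves the main design question open. Can an encoding be global, depend only on the current graph, and still be consistent?

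We answer this question under a stronger requirement than DEC and WBES. We allow any extension, including unweighted ones with many attaching edges. We ask that the *total* drift over old nodes be at most a constant times the attaching weight. The constant may not depend on the size of either graph.

Our main result is that global encoders can meet this requirement. We replace connected components by a partition that is Lipschitz in the edge weights (Theorem 1), and run the encoder on each part. The encoder is unchanged on well-connected graphs, so a model trained on them needs no retraining. Its drift has the optimal order (Theorem 2). On bounded-degree graphs this characterizes the encoders that can be made uniformly consistent (Corollary 3). For fixed-budget spectral encodings, the positive weak-bridge discrepancy becomes exactly zero, even for suitable bridges of weight one (Proposition 4).

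The partition uses minimum cuts, and some nonsmooth step of this kind is necessary. For an encoder with two uniformly bounded derivatives, DEC alone forces locality. We determine the rate for every order of smoothness (Theorem 5).

## 2 UNIFORM EXTENSION CONSISTENCY

### 2.1 Extensions and connectivity

A graph $G=(V,w,X)$ has finitely many nodes, nonnegative weights on unordered pairs of distinct nodes, and node features. Weight zero means no edge. Write $w(S,T)$ for the weight between disjoint sets, and put $\partial S=w(S,V\setminus S)$. A graph $G'=(V',w',X')$ *extends* $G$ if $G'[V]=G$. The *coupling* of the extension is
$$c(G,G')=w'(V,V'\setminus V).$$

We use two measures of connectivity:
$$h(G)=\min_{0<|S|\le |V|/2}\frac{\partial S}{|S|},\qquad \lambda(G)=\text{the second smallest eigenvalue of }L_G .$$
Here $L_G$ is the combinatorial Laplacian, and both measures are infinite for a single node. The encoders themselves may use any Laplacian.

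### 2.2 Encoders and drift

An encoder $\Phi$ assigns to each graph and node a point $\Phi(G)_v$ in a metric space $(\mathcal Z,d)$ of diameter at most one. It may be a structural encoding or an entire frozen predictor. A randomized encoder uses the same random numbers on all graphs.

We call $\Phi$ *uniformly consistent with constant $K$* if every extension satisfies
$$\mathbb E\sum_{v\in V}d\big(\Phi(G)_v,\Phi(G')_v\big)\le K\,c(G,G'). \tag{1}$$
Zero coupling gives DEC, and a single bridge gives WBES at a linear rate.

A deterministic encoder is *$M$-node-stable* on a class of graphs if
$$\sum_{v\in V}d\big(\Phi(G)_v,\Phi(G')_v\big)\le M\,|V'\setminus V| \tag{2}$$
whenever $G'$ extends $G$ and both belong to the class. This condition permits a large disconnected region to change every old encoding.

For example, broadcasting the mean of a feature in $[0,1]$ is $1$-node-stable and violates DEC. More generally, suppose degrees, weights and features are bounded. Then any fixed-depth network of Lipschitz message passing, mean pooling and softmax attention is node-stable. Each layer turns a total old-node discrepancy $s$ into $O(s+|V'\setminus V|)$.

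## 3 ROBUST COMPONENTS

### 3.1 A Lipschitz replacement for connected components

For partitions $\mathcal P,\mathcal Q$ of one set, let $\rho(\mathcal P,\mathcal Q)$ be the least number of nodes whose deletion makes them equal. This is a metric. One arbitrarily light edge can move the partition into connected components by distance $|V|/2$.

**Theorem 1 (Robust components)** *There is an absolute constant $C$ with the following property. For $\kappa\in\{h,\lambda\}$ and $\gamma>0$, there is a permutation-equivariant rule, using two shared random reals, that assigns a partition $\mathcal P(G)$ to every graph so that:*

1. *$\mathcal P(G\sqcup H)=\mathcal P(G)\sqcup\mathcal P(H)$ always.*
2. *If $\kappa(G)\ge\gamma$, then $V$ is always a part of $\mathcal P(G')$ for every extension with $c(G,G')\le\gamma/C$. In particular, $\mathcal P(G)=\{V\}$.*
3. *For any two weightings of the same node set,*
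$$\mathbb E\,\rho\big(\mathcal P(w),\mathcal P(w')\big)\le \frac C\gamma\,\|w-w'\|_1 .$$

*For $\kappa=h$, every part induces a graph with $h\ge\gamma/4$. For $\kappa=\lambda$ and rational input, the partition can be computed with failure probability $\zeta$ in time polynomial in the input size and $\log(1/\zeta)$. No rule with properties 1 and 2 has Lipschitz constant below $1/(2\gamma)$.*

Property 3 makes no assumption on the graphs.

**Proof sketch.** Call a set a seed if it is close to an isolated expander. Near each seed, minimize $\partial S+\tau|S|$ for a random $\tau$. Seeds that overlap substantially have the same minimizer, and all other minimizers are disjoint, whatever their sizes. An edge therefore affects at most two of them. This avoids paying once for each of the $\log|V|$ possible scales. Each minimizer shrinks as $\tau$ grows, which bounds its expected movement. A second random threshold decides whether to accept it as a part. Appendix A gives the full proof.

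### 3.2 Every encoder has a consistent version

Let $\Phi$ be deterministic, and let $B_v$ be the part of $\mathcal P(G)$ containing $v$. Define
$$\Phi^\sharp(G)_v=\Phi(G[B_v])_v .$$
This uses $\Phi$ as a black box and preserves its output dimension. It also preserves equivariance.

**Theorem 2 (Consistency at the optimal rate)** *The following hold with an absolute constant $C$.*

1. *For every $\Phi$, the encoder $\Phi^\sharp$ satisfies DEC and equals $\Phi$ on all graphs with $\kappa\ge\gamma$. Under any extension, the probability that some old encoding changes is at most $C\,c(G,G')/\gamma$.*
2. *If $\Phi$ is $M$-node-stable on all graphs, then $\Phi^\sharp$ is uniformly consistent with constant $C(1+M)/\gamma$. For $\kappa=h$, stability on graphs with $h\ge\gamma/4$ suffices.*
3. *If an encoder equals the mean feature on all graphs with $\kappa\ge\gamma$, its constant in (1) is at least $1/(4\gamma)$.*

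For fixed $\gamma$ and $M$, one unit edge thus causes mean drift $O(1/|V|)$, however large the attached graph is. Yet $\Phi^\sharp$ can be fully global. On arbitrarily large bounded-degree expanders it can return the exact mean feature, which no fixed neighborhood even approximately determines.

Node stability is the exact hypothesis, in the following sense.

**Corollary 3 (Characterization)** *Restrict attention to graphs of weighted degree at most $\Delta$. For a deterministic encoder $\Phi$, the following are equivalent:*

- *For every $\gamma>0$, some uniformly consistent encoder equals $\Phi$ on all graphs with $h\ge\gamma$.*
- *For every $\gamma>0$, $\Phi$ is node-stable, with some finite constant, on the graphs with $h\ge\gamma$.*

Appendix B proves both statements.

### 3.3 Fixed-budget spectral encodings

Let $\Phi$ return the rows of the $k$ lowest positive normalized-Laplacian eigenvectors, with any fixed basis convention and zero padding on small graphs. We do not assume that it is node-stable. The encoder $\Phi^\sharp$ still has $k$ columns. If $\kappa(G)\ge\gamma$, Theorem 1 shows that it returns the original eigenvectors on $G$ for every attached graph and every bridge weight up to $\gamma/C$. The old-node projector discrepancy is then zero. For $\Phi$ itself, Anonymous (2026, Theorem 2) proves a positive limit.

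Exact recovery also holds for attachments that are not light.

**Proposition 4 (Exact recovery)** *Take $\kappa=h$. Let $G'$ join $G$ to $H=(V_H,w_H,X_H)$ with coupling $c$. Suppose that $h(G)\ge\gamma$, that every nontrivial cut of $G$ and of $H$ has weight at least $2c$, and that $c\le\gamma\min(|V|,|V_H|)/C$. Then, almost surely, $\Phi^\sharp(G')_v=\Phi(G)_v$ for every encoder $\Phi$ and every $v\in V$.*

This covers a unit bridge between sufficiently large 2-edge-connected unweighted graphs, of which only the old one needs to expand. The proof is in Appendix B.

## 4 SMOOTH CONSISTENT ENCODERS ARE LOCAL

One might hope to replace the partition by a differentiable gate, such as a soft attention mask. We show that this cannot work uniformly in the graph size.

In this section weights lie in $[0,1]$, and $\Phi$ is deterministic and real-valued. It could be a class probability, or the expectation of a randomized output. For a mask $m\in[0,1]^E$ on the edges of $G$, let $G_m$ have weights $m_ew_e$. Call $\Phi$ *$(p,\beta)$-smooth* if every map $F(m)=\Phi(G_m)_v$ is $C^p$ and satisfies
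$$|D^jF(m)[u_1,\dots,u_j]|\le\beta\prod_{i=1}^j\|u_i\|_\infty\qquad(1\le j\le p).$$
On bounded-degree graphs, this follows from size-independent derivative bounds in the operator norm of the adjacency matrix. Write $N_r(v)$ for the set of nodes within $r$ hops of $v$.

**Theorem 5 (Smoothness barrier)** *Let $p\ge2$, and let $\Phi$ be $(p,\beta)$-smooth. Suppose that $|\Phi(G\sqcup H)_v-\Phi(G)_v|\le\alpha$ for all $G$, $H$ and $v\in V$. Then, for all $G$, $v$ and $r\ge2$,*
$$\big|\Phi(G)_v-\Phi(G[N_r(v)])_v\big|\le2\alpha+\frac{C_p\,\beta}{(\log r)^{p-1}}. \tag{3}$$
*The same holds within the class of graphs with at most $\Delta$ neighbors per node. On that class, for every $\Delta\ge2$ and $r\ge2$, some equivariant $(p,\beta)$-smooth encoder with $\alpha=0$ attains error at least $c_{p,\Delta}\,\beta/(\log r)^{p-1}$, where $c_{p,\Delta}>0$.*

**Proof sketch.** Each of the $r$ edge layers around $v$ separates it from the rest of the graph. We repeatedly weaken a set of layers slightly, then keep the half of the set to which the output is less sensitive. After about $\log r$ rounds one layer has disappeared, while the output has barely moved. Appendix C gives the proof and the matching construction.

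Inequality (3) is also a lower bound on drift. Suppose a smooth model's output changes by $\delta$ when its input is truncated at arbitrarily large radii. Then its worst-case drift under disconnected growth is at least $\delta/2$, regardless of its architecture or training.

## 5 RELATED WORK

**Consistency and stability of encodings.** DEC, WBES and the failure of spectral truncation are due to Anonymous (2026). Pflueger et al. (2024) study disjoint-union invariance of node classifiers. Huang et al. (2024) bound the change in an encoding under a perturbation of the Laplacian. Such a bound compares a bridged graph with $G\sqcup H$, whereas (1) compares it with $G$. Platonov & Prokhorenkova (2026) apply attention within graph clusters. Theorem 1 supplies clusters for which such a design is provably consistent. The goal of preserving a function on a good class of graphs while controlling its sensitivity everywhere comes from Lipschitz extensions in differential privacy (Kasiviswanathan et al., 2013).

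**Stable partitioning.** Peng & Yoshida (2020) bound the sensitivity of spectral clustering to random edge deletions under eigengap assumptions. They observe that it is unstable under adversarial changes. Kumabe & Yoshida (2023) introduced Lipschitz graph algorithms. In that framework, Liu et al. (2024) obtain the tight pointwise constant $O(|V|/\lambda(G))$ for the different problem of approximate minimum $S$–$T$ cut. Expander pruning and boundary-linked decompositions control changes along a sequence of updates, but their output depends on that sequence (Saranurak & Wang, 2019; Goranci et al., 2021). We know of no earlier rule with properties 1–3 of Theorem 1 and a constant independent of the graph size.

**Techniques we borrow.** Our minimizers resemble the trimmed clusters of Saranurak & Wang (2019). Their monotonicity is the standard one for parametric cuts (Gallo et al., 1989). The algorithm uses spreading constraints (Krauthgamer et al., 2009), local replacement in a semidefinite solution in the spirit of Makarychev et al. (2012), and peeling as in Alon & Kahale (1997).

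**Locality and smoothness.** In parallel computation, the analogue of DEC is component stability. It transfers lower bounds for local algorithms, conditionally on a connectivity conjecture (Ghaffari et al., 2019; Czumaj et al., 2021). The analytic phenomenon behind Theorem 5 is that smooth functions on $c_0$ nearly depend on few coordinates (Wells, 1969; Hájek, 1998). Our halving argument is a quantitative, higher-order form of that idea, applied to separating edge layers.

## 6 CONCLUSION

Extension consistency is compatible with global structure. Every node-stable encoder can be made uniformly consistent at the optimal order without changing it on well-connected graphs. Uniformly smooth encoders cannot be both global and consistent.

The construction has limits. Nodes outside the accepted parts become singletons, so poorly connected regions should also receive a local encoding. We do not claim that the partition cuts few edges in every graph. Our constants are large, we prove polynomial running time only for the spectral-gap version, and we report no experiments.

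# A PROOFS FOR ROBUST COMPONENTS

We use two standard inequalities for cuts, submodularity and posimodularity:
$$\partial(S\cap T)+\partial(S\cup T)\le\partial S+\partial T,\qquad \partial(S\setminus T)+\partial(T\setminus S)\le\partial S+\partial T .$$
Fix an absolute constant $\eta\le10^{-3}$, small enough for Section A.5.

### A.1 Working weights and defects

We first transform the weights.

- In the *cut case* $\kappa=h$, divide them by $\gamma$.
- In the *spectral case* $\kappa=\lambda$, replace $w_{uv}$ by $20\,(e^{-tL_G})_{uv}$ for $u\ne v$, where $t=(\ln20)/\gamma$.

Both transformations respect disjoint unions and are $O(1/\gamma)$-Lipschitz in $\ell_1$. In the spectral case, the Lipschitz bound follows from
$$e^{-tL}-e^{-tL'}=\int_0^te^{-(t-s)L}(L'-L)e^{-sL'}\,ds,$$
because multiplication by a doubly stochastic matrix does not increase the entrywise $\ell_1$ norm.

In the rest of this appendix, $w$, $\partial$ and the Laplacian $L$ refer to these working weights. In the spectral case we consider only weightings with weighted degrees at most 20. This includes all transformed graphs.

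For a nonempty set $A$, put $\operatorname{Var}_A(x)=\min_z\sum_{v\in A}(x_v-z)^2$. In the cut case, define
$$b(A)=\max_{S\subseteq A}\big\{\min(|S|,|A\setminus S|)-\partial S\big\}.$$
In the spectral case, let $b(A)$ be the minimum of $\sum_vy_v$ over $y\in\mathbb R_{\ge0}^A$ satisfying
$$x^\top Lx+\sum_{v\in A}y_vx_v^2\ge19\operatorname{Var}_A(x)\quad\text{for all }x\text{ supported on }A. \tag{4}$$
In both cases $b\ge0$. The *defect* of $A$ is $D(A)=\partial A+b(A)$.

**Lemma 6** *(a) For every $S\subseteq V$,*
$$\partial S\ge\min(|S\cap A|,|A\setminus S|)-D(A). \tag{5}$$

*(b) The defect $D(A)$ depends only on edges meeting $A$. Changing one weight by $\delta$ changes $b(A)$ by at most $4\delta$ and $D(A)$ by at most $5\delta$.*

*(c) If $A\subseteq A'$, then $b(A)\le b(A')$. Moreover, $b(A')\le b(A)+O(|A'\setminus A|)$ holds always in the spectral case. It holds in the cut case provided that*
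$$\partial(S\cap A)\le\partial S+\tfrac12|S\setminus A|\quad\text{for all }S\subseteq V. \tag{6}$$

**Proof.** (a) Every $T\subseteq A$ satisfies $\partial T\ge\min(|T|,|A\setminus T|)-b(A)$. In the spectral case, this follows from (4) with $x=\mathbf 1_T$, for which $\operatorname{Var}_A(x)=|T||A\setminus T|/|A|$. Take $T=S\cap A$ and use $\partial S\ge w(T,A\setminus T)\ge\partial T-\partial A$.

(b) This is immediate in the cut case. In the spectral case, use $\delta(x_u-x_v)^2\le2\delta x_u^2+2\delta x_v^2$.

(c) Monotonicity follows from the definitions and from $\operatorname{Var}_A\le\operatorname{Var}_{A'}$. Put $R=A'\setminus A$. In the cut case, pass from $(S,A')$ to $(S\cap A,A)$. By (6), the expression being maximized drops by at most $\frac32|R|$.

In the spectral case, let $x$ be supported on $A'$, and let $x_A$ be its truncation to $A$. Then
$$x^\top Lx\ge x_A^\top Lx_A-\sum_{u\in A,\,v\in R}w_{uv}(x_u^2+x_v^2),$$
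$$\operatorname{Var}_{A'}(x)\le\operatorname{Var}_A(x)+2\sum_{v\in R}x_v^2+\frac{2|R|}{|A|}\sum_{u\in A}x_u^2 .$$
A feasible $y$ for $A$ therefore becomes feasible for $A'$ after adding total mass at most $(40+76)|R|$. ∎

### A.2 Seeds and cores

A nonempty set $A$ is a *seed* if $D(A)\le\eta|A|$. Its *basin* consists of the sets $S\subseteq V$ with $|S\cap A|\ge|A|/2$. Write $A\sim A'$ if each of the two seeds lies in the basin of the other. For $\tau\in[\frac14,\frac12]$, let
$$f_\tau(S)=\partial S+\tau|S|.$$

**Lemma 7** *On the basin of a seed $A$, the function $f_\tau$ has a smallest minimizer $U=U_\tau(A)$, called a core. It has these properties.*

*(a) $|U\triangle A|\le8D(A)$ and $\partial U\le5D(A)$.*

*(b) $U_\tau(A)$ shrinks as $\tau$ increases, and (6) holds with $U$ in place of $A$.*

*(c) The graph induced on $U$ has $h\ge1/4$.*

*(d) The relation $\sim$ is an equivalence, and equivalent seeds have the same cores. Cores of inequivalent seeds are disjoint, even for different values of $\tau$.*

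**Proof.** (a) By (5), every $S$ in the basin satisfies
$$f_\tau(S)\ge\tau|A|+(1-\tau)|A\setminus S|+\tau|S\setminus A|-D(A).$$
Also $f_\tau(A)\le\tau|A|+D(A)$. So every minimizer has $|S\triangle A|\le8D(A)\le|A|/100$ and $\partial S\le\partial A+\tau|A\setminus S|\le5D(A)$. Intersections and unions of two minimizers therefore lie in the basin. By submodularity they are minimizers, so a smallest minimizer exists. We record that $D(A)\le|U|/990$ and $\partial U\le|U|/100$.

(b) Let $\tau<\tau'$, $S=U_\tau(A)$ and $T=U_{\tau'}(A)$. Both $S\cup T$ and $S\cap T$ lie in the basin, and
$$f_\tau(S\cup T)+f_{\tau'}(S\cap T)\le f_\tau(S)+f_{\tau'}(T)-(\tau'-\tau)|T\setminus S|.$$
Hence $T\subseteq S$. Next let $S$ be arbitrary. Since $S\cup U$ lies in the basin, submodularity gives $f_\tau(S\cap U)\le f_\tau(S)$, which implies (6).

(c) If $R\subseteq U$ and $|R|\le|U|/3$, then $U\setminus R$ lies in the basin. Thus
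$$w(R,U\setminus R)\ge\partial(U\setminus R)-\partial U\ge|R|/4. \tag{7}$$
If $|U|/3<|R|\le|U|/2$, then (5) and (a) give $\partial R\ge|R|-9D(A)$. Hence $w(R,U\setminus R)\ge\partial R-\partial U\ge|R|-14D(A)\ge|R|/4$.

(d) If $A\sim A'$, their sizes differ by a factor of at most two. Inequality (5) gives $|A\setminus A'|\le D(A)+\partial A'$, and symmetrically. So $|A\triangle A'|\le6\eta\min(|A|,|A'|)$, which implies transitivity. By (a), the minimizers for either seed lie in the basin of the other, so the cores agree.

Now let $U,U'$ be cores of seeds $A,A'$, with $|U|\ge|U'|$ and $I=U\cap U'\ne\emptyset$. If $|I|\le|U'|/3$, then (7) applies to both cores with $R=I$. This gives $\partial(U\setminus U')+\partial(U'\setminus U)>\partial U+\partial U'$, contradicting posimodularity. Hence $|I|>|U'|/3$. By (c),
$$\min(|I|,|U\setminus I|)\le4w(I,U\setminus I)\le4\,\partial U'\le|U'|/25 .$$
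The minimum must be $|U\setminus I|$, so $|I|\ge0.96|U|$. Together with (a), this gives $A\sim A'$. ∎

**The partition.** Draw $\tau\in[\frac14,\frac12]$ and $\theta\in[\frac\eta4,\frac\eta2]$ independently and uniformly. A core $U=U_\tau(A)$ is *accepted* if $D(U)\le\theta|U|$. The parts of $\mathcal P$ are the accepted cores and the remaining singletons. By Lemma 7(d), this is a well-defined equivariant partition. An accepted core $U$ is itself a seed equivalent to $A$, so $U=U_\tau(U)$.

### A.3 Changing one edge

**Lemma 8** *Let $w'$ arise from $w$ by increasing the weight of one pair $e$ by $\delta\le\eta/10$. There is a random set $Y$ with $\mathbb E|Y|=O(\delta)$ such that the two partitions agree after deleting $Y$. Every part of their common restriction is a part of at least one of them.*

**Proof.** Primes refer to $w'$. By Lemma 6(b), a core accepted for either weighting is a seed for both. So it suffices to consider the equivalence classes of sets that are seeds for both weightings. Fix a representative $A$ of such a class. Write $U=U_\tau(A)$ and $U'=U'_\tau(A)$. These sets minimize $f_\tau$ and $f'_\tau$ over the same basin, and
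$$f'_\tau(S)=f_\tau(S)+\delta\,\mathbf 1[S\text{ separates the ends of }e].$$

*The two cores are nested.* Suppose that $U$ does not separate $e$, or that $U'$ does. Then each of $U,U'$ minimizes both functions, so $U=U'$. Otherwise $U'$ contains both ends of $e$ or neither. If it contains both, submodularity gives
$$f_\tau(U\cap U')+f'_\tau(U\cup U')\le f_\tau(U)+f'_\tau(U').$$
Then $U\cap U'$ minimizes $f_\tau$, so $U\subseteq U'$. If it contains neither, the same inequality holds with intersection and union exchanged, and $U'\subseteq U$.

*They differ little on average.* The function $g(\tau)=\min f'_\tau-\min f_\tau$ is continuous and piecewise linear, with values in $[0,\delta]$. Away from breakpoints its derivative is $|U'|-|U|$. This is positive only if $U'$ contains both ends of $e$, and negative only if it contains neither. Since $U'$ shrinks as $\tau$ increases, $g$ is first nondecreasing and then nonincreasing. Writing $x=|U\triangle U'|$, we obtain
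$$\mathbb E\,x=4\int_{1/4}^{1/2}\Big|\frac{dg}{d\tau}\Big|\,d\tau\le8\delta. \tag{8}$$

*Acceptance rarely differs.* Fix $\tau$. The bound on $g$ gives $|\partial U-\partial'U'|\le\delta+x/2$. The smaller core satisfies (6) for its own weighting. Lemma 6(b,c) therefore gives $|D(U)-D'(U')|=O(x+\delta)$.

If exactly one core is accepted, then $\theta$ lies between $D(U)/|U|$ and $D'(U')/|U'|$, and the smaller ratio is at most $\eta/2$. Both cores have size within one percent of $|A|$, so this interval has length $O(x+\delta)/|A|$. The density of $\theta$ is the absolute constant $4/\eta$. Hence this event has conditional probability $O(x+\delta)/|A|$.

Put $U\triangle U'$ into $Y$ if both cores are accepted. If exactly one is accepted, put that core into $Y$. By (8), the class contributes $O(\delta)$ nodes in expectation.

*At most two classes contribute.* Suppose $U_{1/4}(A)$ contains neither end of $e$. Then, for every $\tau$, we have $U=U'$ and $D(U)=D'(U')$. By Lemma 7(d), this holds for all but at most two classes.

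Finally, cores of different classes are disjoint within each weighting. So the parts left after deleting $Y$ are the smaller cores of the classes accepted twice, together with singletons common to both partitions. ∎

### A.4 Proof of the structural claims in Theorem 1

**Property 3.** Move from one working weighting to the other through their coordinatewise minimum, in single-edge steps of size at most $\eta/10$. This preserves the degree bound in the spectral case. Now apply Lemma 8, the triangle inequality for $\rho$, and the Lipschitz bound on the transformation.

**Property 1.** An accepted core of $G\sqcup H$ is connected by Lemma 7(c), so it lies in one of the two graphs. A subset of $G$ has the same defect in $G$ and in $G\sqcup H$. If it is a seed, it also has the same core, because deleting nodes of $H$ from a set in its basin decreases $f_\tau$. The same holds with $G$ and $H$ exchanged. Every accepted core is its own core, so the accepted cores of $G\sqcup H$ are exactly those of $G$ and of $H$.

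**Property 2.** If $\kappa(G)\ge\gamma$, then $D(V)=0$ in any disjoint extension of $G$. This is immediate in the cut case. In the spectral case, the working Laplacian of $G$ is $20(I-e^{-tL_G})$, whose second eigenvalue is at least 19. Now add attaching edges of total original weight $c$. By Lemma 6(b), $D(V)=O(c/\gamma)$, which is at most $\eta/4$ when $c\le\gamma/C$ and $C$ is large. Then $V$ is a seed, and its core differs from it in at most $8D(V)<1$ nodes. So $V$ is a core, and it is accepted.

**Expansion of parts.** In the cut case this is Lemma 7(c), rescaled by $\gamma$.

**Optimality.** Let $G$ and $H$ be complete graphs on $n$ nodes with original weights $2\gamma/n$. Let $G'$ add all cross edges with the same weight. All three graphs have $h\ge\gamma$ and $\lambda\ge\gamma$. Properties 1 and 2 force $\rho(\mathcal P(G\sqcup H),\mathcal P(G'))=n$, while the added weight is $2\gamma n$. ∎

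### A.5 Polynomial time in the spectral case

In the next two steps, the implied constants do not depend on $\eta$.

**Locating seeds.** For each $k\in\{2,\dots,|V|\}$, find a feasible solution within $\eta$ of the optimum of the semidefinite program
$$\min\sum_{\{u,v\}}w_{uv}\|x_u-x_v\|^2\quad\text{subject to}\quad\|x_v\|=1,\quad\langle x_u,x_v\rangle\ge0,\quad\sum_u\langle x_u,x_v\rangle\le k .$$
For each $v$, record the candidate $\{u:\langle x_u,x_v\rangle\ge1/2\}$. We claim that every seed $A_0$ of size $k$ has a candidate $A$ with $|A\triangle A_0|\le\eta k$.

Replace all vectors on $A_0$ by one new unit vector orthogonal to the others. This preserves feasibility, and the edges meeting $A_0$ then cost $2\partial A_0$. So the edges inside $A_0$ cost at most $2\partial A_0+\eta$ in the computed solution. Set its vectors outside $A_0$ to zero and apply (4) to each coordinate. With $\bar x$ the mean on $A_0$, this gives
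$$\sigma:=\sum_{u\in A_0}\|x_u-\bar x\|^2\le\frac{3\partial A_0+\eta+b(A_0)}{19}\le\frac{4\eta k}{19}.$$
The average over $v\in A_0$ of $\sum_{u\in A_0}(1-\langle x_u,x_v\rangle)$ equals $\sigma$. Choose $v$ for which this sum is at most $\sigma$. The last constraint of the program gives $\sum_{u\notin A_0}\langle x_u,x_v\rangle\le\sigma$. The candidate of $v$ therefore differs from $A_0$ in at most $4\sigma\le\eta k$ nodes.

**Recovering a core exactly.** For a nonempty set $A$, define $\operatorname{Clean}(A)$ as follows.

1. Find $y\ge0$ satisfying (4) with $\sum y_v\le b(A)+\eta$. Let $Z_0=\{v\in A:y_v\le1\}$.
2. Starting from $Z=Z_0$, repeatedly delete a node $v\in Z$ with $w(v,V\setminus Z)\ge8$.
3. Return the smallest minimizer of $f_\tau$ among supersets of $Z$. This is one minimum-cut computation.

Suppose $A_0$ is a seed of size $k$ and $|A\triangle A_0|\le\eta k$. We show that $\operatorname{Clean}(A)=U$, where $U=U_\tau(A_0)$.

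Lemma 6(c) gives $b(A)\le b(A\cup A_0)=O(\eta k)$. Hence $|Z_0\triangle A_0|=O(\eta k)$, and $\partial Z_0=O(\eta k)$ by the degree bound. Taking $x=\mathbf 1_R$ in (4) gives
$$\partial R\ge17|R|\quad\text{for all }R\subseteq Z_0\text{ with }|R|\le|A|/19. \tag{9}$$
Such a set has internal weight at most $(20-17)|R|/2$. Apply this to the first $j\le|A|/19$ deleted nodes to get $8j\le\partial Z_0+\frac32j$.

If any node is deleted, then $\partial Z_0\ge8$. For small $\eta$, the integer $j=\lceil\partial Z_0/6\rceil$ then satisfies $j\le\partial Z_0/3\le|A|/19$ and violates the last inequality. So fewer than $j$ nodes are deleted. In all cases the final set satisfies $|Z\triangle A_0|=O(\eta k)$.

Let $R=Z\setminus U$. It has size $O(\eta k)$, so (9) applies. If $R$ were nonempty, the stopping rule would give
$$\partial(Z\cap U)-\partial Z=\partial R-2w(R,V\setminus Z)>17|R|-16|R|=|R|.$$
This contradicts (6) for $U$. Thus $Z\subseteq U$. All supersets of $Z$ lie in the basin of $A_0$, so step 3 returns $U$.

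**The algorithm.** For every candidate $A$, compute $S=\operatorname{Clean}(A)$. Keep $S$ if it is nonempty, $D(S)\le\theta|S|$, and $\operatorname{Clean}(S)=S$. A kept set is a seed equal to its own core, so it is accepted. Every accepted core with at least two nodes is a seed, so it is found and kept. All remaining nodes are singletons.

**Precision.** The matrix exponential and these semidefinite programs can be approximated within $2^{-\ell}$ in time polynomial in the input size and $\ell$. Round the working weights down to nonnegative rationals. By Lemma 8, this changes the partition with probability $O(|V|^22^{-\ell})$. The cores have at most $|V|$ breakpoints in $\tau$, by Lemma 7(b,d), so rounding $\tau$ matters with probability $O(|V|2^{-\ell})$. The at most $|V|^2$ tested sets are independent of $\theta$, and each comparison with $\theta$ is ambiguous with probability $O(2^{-\ell})$. Taking $\ell=O(\log(|V|/\zeta))$ completes the proof of Theorem 1. ∎

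# B PROOFS FOR CONSISTENT ENCODERS

### B.1 Proof of Theorem 2 and Corollary 3

Let $H=G'[V'\setminus V]$. The weights of $G\sqcup H$ and $G'$ differ by $c=c(G,G')$ in $\ell_1$. Put $\mathcal P=\mathcal P(G\sqcup H)$ and $\mathcal Q=\mathcal P(G')$.

**Part 1.** DEC and agreement with $\Phi$ follow from properties 1 and 2 of Theorem 1. If $\mathcal P=\mathcal Q$, no old encoding changes. Since $\rho$ is integer-valued, $\Pr[\mathcal P\ne\mathcal Q]\le\mathbb E\rho(\mathcal P,\mathcal Q)\le Cc/\gamma$.

**Part 2.** Let $Y$ be a smallest set whose deletion makes $\mathcal P$ and $\mathcal Q$ equal. Each part $B$ of the common restriction lies in parts $B_1\in\mathcal P$ and $B_2\in\mathcal Q$, with $B_i\setminus B\subseteq Y$. Comparing both $G'[B_1]$ and $G'[B_2]$ with $G'[B]$ gives
$$\sum_{v\in B}d\big(\Phi(G'[B_1])_v,\Phi(G'[B_2])_v\big)\le M\big(|B_1\cap Y|+|B_2\cap Y|\big).$$
Distinct parts $B$ have distinct $B_1$ and distinct $B_2$. Each node of $Y$ contributes at most one. So the total over all nodes is at most $(2M+1)|Y|$. For an old node, its part $B_1$ lies in $V$ and $G'[B_1]=G[B_1]$. Taking expectations proves (1).

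For $\kappa=h$, raise the attaching weights from zero in small single-edge steps. Apply the same comparison to consecutive partitions, using the set $Y$ of Lemma 8 and always evaluating $\Phi$ on induced subgraphs of $G'$. Each of $B,B_1,B_2$ is then a part for some intermediate weighting, where it has $h\ge\gamma/4$. It also has $h\ge\gamma/4$ in $G'$, whose weights are at least as large. So (2) is needed only on such graphs. Summing over the steps gives the same bound.

**Part 3.** Use the complete graphs of Section A.4, with feature 0 on $G$ and feature 1 on $H$. The mean changes by $1/2$ at each of the $n$ old nodes, and the coupling is $2\gamma n$.

**Corollary 3.** The second condition implies the first by part 2, whose proof uses only induced subgraphs of $G'$. Conversely, $c(G,G')\le\Delta|V'\setminus V|$. So (1) implies (2) with $M=K\Delta$ on any class where the two encoders agree. ∎

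### B.2 Proof of Proposition 4

Scale so that $\gamma=1$, and take $C\ge4/\eta$. In $G'$ we have $b(V)=0$ and $D(V)=c\le\eta|V|/4$. So $V$ is a seed. Write its core as $U=(V\setminus R)\cup T$, with $R\subseteq V$ and $T\subseteq V_H$. Lemma 7(a) gives $|R|+|T|\le8c<\min(|V|,|V_H|)/2$. Moreover,
$$f_\tau(U)-f_\tau(V)\ge\big[w(R,V\setminus R)-\tau|R|\big]+\big[w(T,V_H\setminus T)+\tau|T|\big]-c .$$
Both brackets are nonnegative, and $\tau<1/2$ almost surely. If $R\ne\emptyset$, the first bracket exceeds $w(R,V\setminus R)/2\ge c$. If $T\ne\emptyset$, the second exceeds $2c$. Either case contradicts the minimality of $f_\tau(U)$. Hence $U=V$, and this core is accepted. ∎

# C PROOF OF THE SMOOTHNESS BARRIER

### C.1 Reaching a face of the cube

**Lemma 9** *Let $r\ge2$. Suppose $F:[0,1]^r\to\mathbb R$ is $C^p$, and its derivatives of orders $1,\dots,p$ have norm at most $\beta$ as multilinear forms on $\ell_\infty$. Then some $t\in[0,1]^r$ with a zero coordinate satisfies $|F(t)-F(\mathbf 1)|\le C_p\beta(\log r)^{1-p}$.*

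**Proof.** For $S\subseteq\{1,\dots,r\}$, let $\nu_j(S,t)$ be the norm of $D^jF(t)$ on vectors supported in $S$. For disjoint $S$ and $T$,
$$\nu_j(S,t)+\nu_j(T,t)\le\nu_j(S\cup T,t). \tag{10}$$
To see this, take maximizing tuples $(u_i)$ on $S$ and $(u_i')$ on $T$, both with nonnegative value. Choose signs $\epsilon_1,\dots,\epsilon_j$ uniformly subject to having product one. In the expectation of $D^jF(t)[u_1+\epsilon_1u_1',\dots,u_j+\epsilon_ju_j']$, all mixed terms vanish. What remains is the left side of (10).

Put $m=\lfloor\log_4r\rfloor$. We may assume that $m\ge4$ and $p2^{-m}\le(4/m)^p$. Otherwise $r$ is bounded in terms of $p$, and the first-derivative bound suffices. Define
$$s=1/m,\qquad q=\beta(4s)^p,\qquad Q(S,t)=\sum_{j=1}^{p-1}(4s)^j\nu_j(S,t).$$
By (10), when $S$ is split into equal halves, one half has at most half the value of $Q$. Start at $t=\mathbf 1$ with $4^m$ coordinates and halve $m$ times. This leaves a set $S$ of size $2^m$ with $Q\le p\beta2^{-m}\le q$.

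Now perform $m$ rounds. In each round, move to $t'=t-s\mathbf 1_S$ and then halve $S$. Taylor's theorem gives
$$\nu_j(S,t')\le\sum_{i=j}^{p-1}\frac{s^{i-j}}{(i-j)!}\,\nu_i(S,t)+\frac{\beta s^{p-j}}{(p-j)!}.$$
Multiplying by $(4s)^j$ and summing over $j$ yields
$$Q(S,t')\le e^{1/4}Q(S,t)+(e^{1/4}-1)q\le2q .$$
Halving therefore restores $Q\le q$. Taylor's theorem also gives $|F(t')-F(t)|\le Q(S,t)+q\le2q$.

The coordinate that survives all $m$ rounds ends at zero. The total change in $F$ is at most $2mq=2\cdot4^p\beta m^{1-p}$. ∎

### C.2 The upper bound in Theorem 5

For $t\in[0,1]^r$, multiply by $t_i$ every edge joining the nodes at distance $i-1$ from $v$ to those at distance $i$. Call the resulting graph $G_t$. With $N_r(v)$ computed in the original graph, set
$$F(t)=\Phi(G_t)_v-\Phi(G_t[N_r(v)])_v .$$
This function satisfies the hypothesis of Lemma 9 with constant $2\beta$. If $t_i=0$, both graphs are disjoint extensions of $G_t[N_{i-1}(v)]$, so $|F(t)|\le2\alpha$. Lemma 9 now gives (3). The argument never increases a degree, so it also applies within a bounded-degree class. ∎

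### C.3 A matching encoder

Let $N=r+1$ and $a=5\ln N$. Consider a sequence $\pi$ of $N+1$ distinct nodes starting at $v$, viewed as a path whose edges may have weight zero. Define
$$Z_\pi=\sum_{e\in\pi}e^{-aw_e}+e^{-a}\sum_{\substack{e\notin\pi\\ e\text{ meets }\pi}}\big(e^{aw_e}-1\big),\qquad\mu_\pi=-\frac1a\ln Z_\pi .$$
Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,0.6]$ and to 1 on $[0.8,\infty)$. Put
$$\Psi(G)_v=\sum_\pi\chi(\mu_\pi).$$

If $\mu_\pi\ge0.6$, every edge of $\pi$ has weight at least $0.6$. Every other edge meeting $\pi$ has weight below $0.6$, because $1+e^{0.4a}<e^{0.6a}$. At most one sequence has these properties, as one sees by considering where two sequences first differ. All other summands vanish in a neighborhood of the given weights. A contributing sequence lies in the component of $v$, so $\Psi$ satisfies DEC. It is also equivariant.

At most $\Delta(N+1)$ edges meet $\pi$, and $Z_\pi\ge Ne^{-a}$. The derivatives with respect to the mask therefore satisfy
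$$\|D^jZ_\pi\|\le a^j\big(Z_\pi+\Delta(N+1)e^{-a}\big)\le(1+2\Delta)\,a^jZ_\pi .$$
By the chain rule, $\|D^j\mu_\pi\|$ and $\|D^j\chi(\mu_\pi)\|$ are $O_{j,\Delta}(a^{j-1})$. Hence $\Phi=c\,\beta a^{1-p}\Psi$ is $(p,\beta)$-smooth for some $c>0$ depending only on $p$ and $\Delta$.

Let $G$ be a unit-weight path with $N$ edges and endpoint $v$. The full path has $\mu_\pi=0.8$, so $\Psi(G)_v=1$. The $r$-hop neighborhood of $v$ has only $N$ nodes, so $\Psi$ vanishes on it. The left side of (3) thus equals $c\,\beta\,(5\ln(r+1))^{1-p}$. ∎
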